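\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\operatorname{Id}}

\title{Proximal Iterates Can Fail to Converge in Norm\\ for Almost Every Tilt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Euclidean space, the proximal iterates of a convex function with a unique minimizer converge to it uniformly on bounded sets. In Hilbert space they may converge only weakly, but Baire category suggests that a small perturbation removes this defect. We show that a random linear perturbation (a tilt) need not remove it. On every separable, infinite-dimensional, real Hilbert space we construct a proper, lower semicontinuous, convex function all of whose tilts have unique minimizers. For a generic tilt, the proximal iterates converge uniformly on bounded sets. Yet for every tilt outside a set that is null for all nondegenerate Gaussian measures, the proximal point algorithm, with step sizes bounded above and away from zero, fails to converge in norm from \emph{every} starting point other than the minimizer. We also show that the proximal mappings for which almost every tilt fails on some nonempty open set of starting points are dense, for uniform convergence on bounded sets.
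\end{abstract}

\section{Introduction}\label{sec:intro}

The proximal point algorithm is a basic tool of convex optimization \cite{rock,bc}. Planiden and Wang \cite{pw} proved that most convex functions on $\R^n$, in the sense of Baire category, have unique minimizers. They also proved that a convex function on $\R^n$ has a unique minimizer exactly when its proximal mapping is super-regular \cite[Theorem 4.2]{pw}, so that the algorithm finds the minimizer uniformly on bounded sets. They proposed extending these results to infinite dimensions. The category statement has well-known counterparts there \cite{beer,wang,rz}; see also \cite{pw2}. Our subject is the link between uniqueness and convergence.

In Hilbert space the algorithm converges weakly whenever there is a minimizer \cite{rock}. Using an example of Baillon \cite{baillon}, G\"uler \cite{guler} showed that it need not converge in norm. Further examples come from the work of Hundal \cite{hundal,bmr}, and Bauschke and Tung \cite{bt1,bt2} have recently treated the failure of Ces\`aro means for related iterations. Each of these examples is built around one problem and a specially chosen trajectory. This leaves open whether the failure survives when the data are chosen at random.

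The usual way to vary the data is to replace $f$ by its tilts $f_v:=f-\langle v,\cdot\rangle$. Suppose that the space is separable and the conjugate $f^*$ is finite. Then $f_v$ has a unique minimizer for generic $v$ \cite{asplund}, and also for almost every $v$ with respect to any nondegenerate Gaussian measure \cite{aron,phelps}. For generic $v$ the minimizer is strong, which forces norm convergence. Matou\v{s}ek and Matou\v{s}kov\'a \cite{mm} showed, in dual form, that the minimizer may fail to be strong for almost every $v$. That does not decide the behaviour of the algorithm, which often converges in norm without a strong minimizer, as it does for every continuous, nonnegative quadratic form.

We construct a function for which every tilt has a unique minimizer and, for almost every tilt, no nonconstant proximal sequence converges in norm (Theorem \ref{thm:main}). Here and below, step sizes are bounded above and away from zero. We know of no earlier example of even one function with a minimizer for which every nonconstant proximal sequence fails in this way. Corollary \ref{cor:smooth} gives versions for a Lipschitz function and for gradient descent on a smooth function. Theorem \ref{thm:dense} shows that failure for almost every tilt, from a nonempty open set of starting points, occurs densely in the Hilbert space version of the metric space of \cite{pw}.

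Two ideas are borrowed. Passing mass from one coordinate to the next with summable loss, by means of homogeneous convex functions of two variables, is due to Baillon \cite{baillon}. Attaching independent directions to many small regions of the space, so that a given vector is large in only a few of them, comes from the work on differentiability in \cite{pt,mm,mat}. We arrange such directions in trees and let finitely many coordinates of the tilt select a branch. Every nonconstant trajectory is made to deposit some mass on a selected branch, and that mass then travels down the branch forever.

Section \ref{sec:prelim} collects definitions and facts. Section \ref{sec:function} constructs the function and the null set, Section \ref{sec:main} proves the main results, and Section \ref{sec:conc} lists two questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $H$ is a separable, infinite-dimensional, real Hilbert space, and $\Gamma_0(H)$ is the set of proper, lower semicontinuous (lsc), convex functions on it. For $f\in\Gamma_0(H)$ we write $\partial f$ for the subdifferential, $f^*$ for the conjugate, $e_\lambda f$ for the Moreau envelope and $P_\lambda f=(\Id+\lambda\partial f)^{-1}$ for the proximal mapping. Their standard properties are in \cite{bc}. The norm of $\R^d$ is $|\cdot|$, and $t_+:=\max\{t,0\}$. As in \cite{pw}, the set $\mathcal P:=\{P_1f:f\in\Gamma_0(H)\}$ carries the metric
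$$\rho(T_1,T_2):=\sum_{i=1}^\infty\frac1{2^i}\,\frac{\sup_{\|x\|\le i}\|T_1x-T_2x\|}{1+\sup_{\|x\|\le i}\|T_1x-T_2x\|}$$
of uniform convergence on bounded sets.

\subsection{Definitions}

\begin{df}
A \emph{proximal sequence} of $f\in\Gamma_0(H)$ is a sequence $x^k=P_{\lambda_k}f(x^{k-1})$, $k\ge1$, where $x^0\in H$ and $0<\inf_k\lambda_k\le\sup_k\lambda_k<\infty$.
\end{df}

\begin{df}
A mapping $T:H\to H$ is \emph{super-regular} if its iterates converge to a constant mapping uniformly on bounded sets. A minimizer of $f$ is \emph{strong} if every minimizing sequence converges to it in norm.
\end{df}

\begin{df}
A subset of $H$ is \emph{generic} if it contains a dense $G_\delta$ set. A Borel subset of $H$ is \emph{Gauss null} if it is null for every nondegenerate Gaussian measure, that is, every Gaussian measure with injective covariance and arbitrary mean.
\end{df}

\subsection{Facts}

\begin{fact}[{\cite{rock}, \cite[Theorem 2.1]{guler}}]\label{fact:ppa}
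Let $x^*$ minimize $f\in\Gamma_0(H)$, and let $(x^k)$ be a proximal sequence of $f$. Then $\|x^k-x^*\|$ is nonincreasing, $(x^k)$ converges weakly to a minimizer, and
$$f(x^k)-f(x^*)\le\frac{\|x^0-x^*\|^2}{2(\lambda_1+\dots+\lambda_k)}.$$
\end{fact}

\begin{fact}[\cite{asplund,ar}]\label{fact:asplund}
Let $f\in\Gamma_0(H)$ have a finite conjugate. Then $f^*$ is Fr\'echet differentiable on a generic set, and $f_v$ has a strong minimizer for each $v$ in that set.
\end{fact}

\begin{fact}[\cite{danskin}]\label{fact:danskin}
Let $K\subset\R^d$ be compact, $J$ an open interval, and $\Phi(\zeta,t)$ and $\partial_t\Phi(\zeta,t)$ continuous on $K\times J$. If $\Phi(\cdot,t_0)$ has a unique maximizer $\zeta_0$, then $t\mapsto\max_K\Phi(\cdot,t)$ has derivative $\partial_t\Phi(\zeta_0,t_0)$ at $t_0$.
\end{fact}

We also need some routine consequences of Fact \ref{fact:ppa}.

\begin{lem}\label{lem:res}
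In the setting of Fact \ref{fact:ppa}, let $q^k:=(x^{k-1}-x^k)/\lambda_k\in\partial f(x^k)$. Then
\begin{itemize}
\item[a)] $\sum_k\lambda_k\langle q^k,x^k-x^*\rangle\le\frac12\|x^0-x^*\|^2$, and the terms are nonnegative;
\item[b)] $\|q^k\|=O(1/k)$;
\item[c)] $\sum_k\|q^k-q^{k+1}\|<\infty$.
\end{itemize}
\end{lem}
\begin{proof}
The terms in (a) are nonnegative by monotonicity of $\partial f$, and are at most $\frac12\|x^{k-1}-x^*\|^2-\frac12\|x^k-x^*\|^2$. Monotonicity also gives $\langle q^k-q^{k+1},q^{k+1}\rangle\ge0$, so
$$\|q^k-q^{k+1}\|^2\le\|q^k\|^2-\|q^{k+1}\|^2.$$
In particular, $\|q^k\|$ is nonincreasing. Summing $\lambda_i\|q^i\|^2\le f(x^{i-1})-f(x^i)$ over $k<i\le2k$ gives $k\|q^{2k}\|^2=O(1/k)$, which proves (b). By the Cauchy--Schwarz inequality, $\sum_{i=k}^{2k-1}\|q^i-q^{i+1}\|\le\sqrt k\,\|q^k\|=O(k^{-1/2})$. Summing over the powers of two proves (c).
\end{proof}

\section{The Convex Function and Its Good Tilts}\label{sec:function}

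Set
$$d:=61,\qquad r_n:=2^{-n^5},\qquad\theta_n:=r_n^{12},\qquad\kappa_n:=r_n^{16},\qquad\eta_n:=r_n^{30}.$$
Let $\mathcal Q_n$ be the family of closed cubes of the grid $r_n\mathbb Z^d$. Each cube in $\mathcal Q_n$ is the union of $M_n:=(r_n/r_{n+1})^d$ cubes in $\mathcal Q_{n+1}$, its \emph{children}. We will often use that a factor of size $2^{O(n^4)}$ is $r_n^{o(1)}$. Examples are $M_n$, $r_n/r_{n+1}$ and $r_{n-3}/r_n$.

For a cube $Q$ and $\zeta\in\R^d$, define
$$D_Q(\zeta):=\dist(\zeta,Q)^2,\qquad\chi_Q:=\frac{D_Q}{1+D_Q}.$$
The gradient of $D_Q$ is $2$-Lipschitz and has norm $2\sqrt{D_Q}$. Hence $\nabla\chi_Q$ is bounded by $1$ and is $4$-Lipschitz. For $m\ge4$ and $R\in\mathcal Q_m$, define
$$\varphi_R:=\begin{cases}D_R\,(4r_{m-3}^2-D_R)_+^3,&m\text{ even},\\ (4r_{m-3}^2-D_R)_+^3,&m\text{ odd}.\end{cases}$$
Then $\varphi_R=O(r_{m-3}^6)$, while the norm and the Lipschitz constant of $\nabla\varphi_R$ are $O(r_{m-3}^4)$. A ball of radius $r_m$ meets the supports of at most $2^{O(m^4)}$ of these functions. We can therefore fix $m_0\ge100$ so that, for all $m\ge m_0$,
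\begin{equation}\label{eq:phi}
\sum_{R\in\mathcal Q_m}\varphi_R\le r_m^5,
\end{equation}
and the gradient of $\sum_{R\in\mathcal Q_m}c_R\varphi_R$ is bounded by $r_m$ and is $r_m$-Lipschitz whenever all $c_R\in[0,1]$.

Now define the countable index sets
$$I_m:=\{(m,Q):Q\in\mathcal Q_n\text{ for some }n\ge m\},\qquad I:=\bigcup_{m\ge m_0}I_m.$$
If $j=(m,Q)$ and $Q\in\mathcal Q_n$, we call $n(j):=n$ the \emph{level} of $j$. The children of $j$ are the pairs $(m,Q')$ with $Q'$ a child of $Q$, and $j$ is a \emph{root} if $n(j)=m$. We identify $H$ with $\R^d\oplus\ell_2(I)$ and write its points as $x=(z,y)$. Let $y_{[m]}$ be the restriction of $y$ to $I_m$, and let $S_j(y)$ be the sum of $y_i$ over the children $i$ of $j$. The set
$$\Omega:=\{y\in\ell_2(I):y_j\ge0\text{ for all }j,\ \|y_{[m]}\|\le2m^{-2}\text{ for all }m\}$$
is closed and convex, and $\|y\|\le\frac12$ on it. Choose $\delta_j>0$ with $\sum_j\delta_j/\eta_{n(j)}\le1$. Then $\delta_j\le\eta_{n(j)}$ and $\sum_{j\in I_m}\delta_j\le\eta_m$.

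A \emph{test} is a function $y\mapsto\pm(y_j-c)$ with $j\in I$ and $c\in[0,1]$ rational. Assign pairwise disjoint, infinite sets of odd integers $m\ge m_0$ to the countably many tests, and let $\ell_m$ be the test to which $m$ is assigned. By discarding finitely many integers for each $j$, we arrange that
\begin{equation}\label{eq:tests}
\sum\{2r_m^5:\ell_m\text{ involves }y_j\}\le\delta_j\qquad\text{for all }j\in I.
\end{equation}
Put $\ell_m:=0$ for the remaining odd $m$, and $\ell_m:=1$ for even $m$. For $\zeta\in\R^d$ and $y\in\Omega$, define
$$G(\zeta,y):=\sum_{j=(m,Q)\in I}m^2\chi_Q(\zeta)\,y_j^2+\sum_{m\ge m_0}\sum_{R\in\mathcal Q_m}\varphi_R(\zeta)\big(\ell_m(y)-y_{(m,R)}\big)_+^2.$$
This function is nonnegative, continuous, and convex in $y$. Since $\sum_{m\ge m_0}(16m^{-2}+r_m)\le\frac12$,
\begin{equation}\label{eq:G}
\nabla_\zeta G(\cdot,y)\text{ is bounded by }\tfrac12\text{ and is }\tfrac12\text{-Lipschitz}.
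\end{equation}

The next function moves mass from an index to its children.

\begin{lem}\label{lem:psi}
Let $p:=n^2$ and $\psi_n(a,b):=a^{p+2}/(a+b)^p$ for $a,b\ge0$, with $\psi_n(0,0):=0$. Then $\psi_n$ is convex and continuously differentiable, and its gradient vanishes when $a=0$. With $t:=a/(a+b)$,
$$\partial_1\psi_n=(p+2-pt)\,t^pa,\qquad-\partial_2\psi_n=p\,t^{p+1}a.$$
Both quantities lie in $[0,(p+2)a]$, and
\begin{equation}\label{eq:euler}
a\,\partial_1\psi_n=-\partial_2\psi_n\cdot\Big(b+\frac2p(a+b)\Big).
\end{equation}
\end{lem}
\begin{proof}
The function $(a,s)\mapsto a^{p/2+1}/s^{p/2}$ is the perspective of a convex function, so it is convex. It is nonnegative, so its square is convex too. Now put $s=a+b$. The rest is direct differentiation.
\end{proof}

Let $\beta(t):=(t-1)_+^2/(2-t)$ for $t<2$, and $\beta(t):=\infty$ for $t\ge2$. This function is lsc, convex, nondecreasing, and continuously differentiable where finite. For $y\in\Omega$, define
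\begin{align*}
\Psi(y):={}&\sum_{j\in I}\Big[4\eta_{n(j)}y_j-2\delta_j^{3/2}\sqrt{y_j}+\kappa_{n(j)}\psi_{n(j)}\big((y_j-\theta_{n(j)})_+,S_j(y)\big)\Big]\\
&+\sum_{m\ge m_0}\beta\big(m^2\|y_{[m]}\|\big).
\end{align*}
Our function is
\begin{equation}\label{eq:f}
f(z,y):=\Psi(y)+\max_{\zeta\in\R^d}\Big\{\langle\zeta,z\rangle-\tfrac12|\zeta|^2+G(\zeta,y)\Big\}\quad\text{if }y\in\Omega,
\end{equation}
and $f(z,y):=\infty$ otherwise. From now on, $f$ denotes this function.

The terms have the following roles. Along a proximal sequence, the maximizer $\zeta$ tends to the $\R^d$-component of the tilt. The first sum in $G$ suppresses the coordinates whose cubes miss that point. The second sum puts mass on a root, and the functions $\psi_n$ pass it on. The linear terms and the thresholds $\theta_n$ absorb the remaining components of the tilt along the selected branch.

\begin{prop}\label{prop:f}
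The function $f$ belongs to $\Gamma_0(H)$, its conjugate is finite, and every $f_v$ has a unique minimizer. Each set $\partial f(x)$ has at most one element, and $\xi\in\partial f(x)$ implies $\|x\|\le\|\xi\|+1$.
\end{prop}
\begin{proof}
The series of square roots converges uniformly on $\Omega$. The other terms of $\Psi$ are nonnegative, lsc and convex; here we use that $\psi_n$ is nondecreasing in its first argument. The maximum in \eqref{eq:f} is a supremum of continuous convex functions of $(z,y)$, and $f(0,0)$ is finite. Hence $f\in\Gamma_0(H)$. Taking $\zeta=z$ gives $f(z,y)\ge\frac12|z|^2-2$. As $\Omega$ is bounded, every $f_v$ is coercive and has a minimizer, so $f^*$ is finite.

By \eqref{eq:G}, $\frac12|\cdot|^2-G(\cdot,y)$ is strongly convex and differentiable. Its conjugate is therefore strictly convex and differentiable. The gradient of the conjugate at $z$ is the unique maximizer $\zeta$ in \eqref{eq:f}, and $|\zeta-z|\le\frac12$. The square roots make $\Psi$ strictly convex on its domain. Thus $f$ is strictly convex on its domain, and minimizers of $f_v$ are unique.

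Let $\xi\in\partial f(z,y)$. Its $\R^d$-component is $\zeta$, which gives the norm bound. Since $f(z,y)<\infty$, we have $\|y_{[m]}\|<2m^{-2}$ for all $m$. If some $y_j$ were zero, the right derivative of $f$ in that coordinate would be $-\infty$, which is impossible. So all $y_j$ are positive. By Fact \ref{fact:danskin}, $f$ has a partial derivative in each $y_j$, and these derivatives determine the remaining coordinates of $\xi$.
\end{proof}

We record these partial derivatives. Let $\xi=(\zeta,(\xi_j)_{j\in I})\in\partial f(z,y)$, and let $j=(m,Q)$ have level $n$. Then
\begin{equation}\label{eq:balance}
\xi_j=\big(2m^2\chi_Q(\zeta)+\mu_m\big)y_j+A_j-U_j+4\eta_n-\delta_j^{3/2}y_j^{-1/2}+E_j.
\end{equation}
Here $\mu_m\ge0$ is the number for which $\mu_my_{[m]}$ is the gradient of $\beta(m^2\|y_{[m]}\|)$, and
\begin{align*}
A_j&:=\kappa_n\,\partial_1\psi_n\big((y_j-\theta_n)_+,S_j(y)\big),\\
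U_j&:=\begin{cases}2\varphi_Q(\zeta)\,(\ell_m(y)-y_j)_+,&j\text{ a root},\\
-\kappa_{n-1}\,\partial_2\psi_{n-1}\big((y_i-\theta_{n-1})_+,S_i(y)\big),&j\text{ a child of }i,\end{cases}
\end{align*}
are nonnegative. The term $E_j$ comes from the tests that involve $y_j$, so $|E_j|\le\delta_j$ by \eqref{eq:phi} and \eqref{eq:tests}. We use only two consequences of \eqref{eq:balance}:
\begin{align}
&\xi_j\le\big(2m^2\chi_Q(\zeta)+\mu_m\big)y_j+A_j-U_j+5\eta_n,\label{eq:L}\\
&2m^2\chi_Q(\zeta)\,y_j+2\eta_n\le\xi_j+U_j\qquad\text{if }y_j\ge\delta_j.\label{eq:U}
\end{align}

\begin{df}\label{df:good}
A tilt $v=(w,u)\in\R^d\oplus\ell_2(I)$ is \emph{good} if
\begin{itemize}
\item[i)] for all large $n$, the distance from $w$ to the boundary of each cube in $\mathcal Q_n$ is at least $r_n^2$, and
\item[ii)] $\displaystyle\sum_{j=(m,Q)\in I}u_j^2\,\big(\chi_Q(w)+r_{n(j)}^2\big)^{-30}<\infty$.
\end{itemize}
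We write $\mathcal N$ for the Borel set of tilts that are not good.
\end{df}

\begin{prop}\label{prop:null}
The set $\mathcal N$ is Gauss null.
\end{prop}
\begin{proof}
Fix a linear map $L:\R^d\to\ell_2(I)$, a vector $u'\in\ell_2(I)$ and a ball $B\subset\R^d$. We claim that $(w,u'+Lw)$ is good for Lebesgue almost every $w\in B$.

The points of $B$ that violate the bound in (i) at level $n$ form a set of measure $O(r_n)$. By the Borel--Cantelli lemma, (i) holds almost everywhere. For (ii), there is $\bar u\in\ell_2(I)$ with $|(u'+Lw)_j|\le\bar u_j$ for all $w\in B$ and all $j$, because $\R^d$ is finite-dimensional. If $c_Q$ is the centre of $Q\in\mathcal Q_n$, then
$$\chi_Q(w)+r_n^2\ge c\min\{|w-c_Q|^2,1\}$$
with an absolute constant $c>0$. Since $60<d$, the integrals of $(\chi_Q+r_n^2)^{-30}$ over $B$ are bounded uniformly in $n$ and $Q$. The sum in (ii) is thus integrable over $B$, and the claim follows.

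If $(w,u)$ is a nondegenerate Gaussian vector, then $w$ has a density on $\R^d$. Linear regression gives $u=u'+Lw$ with $L$ deterministic and $u'$ independent of $w$. By the claim and Fubini's theorem, $(w,u)$ is almost surely good.
\end{proof}

Let $v=(w,u)$ be good. For large $n$, the point $w$ lies in a unique cube $Q_n\in\mathcal Q_n$, and $Q_{n+1}$ is a child of $Q_n$. Every other $Q\in\mathcal Q_n$ satisfies
\begin{equation}\label{eq:gap}
\dist(w,Q)\ge r_n^2,\qquad\chi_Q(w)\ge\tfrac12r_n^4,
\end{equation}
and hence $\chi_Q(w)+r_n^2\le3\sqrt{\chi_Q(w)}$. The part of the sum in (ii) that is indexed by $I_m$ tends to zero. Consequently,
\begin{gather}
|u_j|\le\big(\chi_Q(w)+r_{n(j)}^2\big)^{15}\quad\text{for all }j=(m,Q)\in I_m,\text{ if $m$ is large},\label{eq:noise}\\
\sum_{j=(m,Q)\in I_m,\ w\notin Q}\frac{u_j^2}{\chi_Q(w)^2}\longrightarrow0\quad\text{as }m\to\infty.\label{eq:noise2}
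\end{gather}

\section{Main Results}\label{sec:main}

We begin with three lemmas. In them we fix a good tilt $v=(w,u)$, the minimizer $x^*=(z^*,y^*)$ of $f_v$, and a proximal sequence $x^k=(z^k,y^k)$ of $f_v$ with $x^0\ne x^*$. Constants, and the meaning of ``large'', depend only on these data. Put
$$\xi^k:=v+\frac{x^{k-1}-x^k}{\lambda_k}\in\partial f(x^k),$$
and let $\zeta^k$ be its $\R^d$-component. By Lemma \ref{lem:res},
\begin{equation}\label{eq:rate}
|\zeta^k-w|\le\|\xi^k-v\|=O(1/k).
\end{equation}
A superscript $k$ or $*$ on a quantity in \eqref{eq:balance} means that it is evaluated at $(x^k,\xi^k)$ or at $(x^*,v)$. For a given large $m$, the indices $j_n:=(m,Q_n)$, $n\ge m$, form the \emph{branch} of $I_m$. By \eqref{eq:noise}, $|u_{j_n}|\le\eta_n$.

The first lemma finds a root that is pushed by the trajectory, but not at the minimizer.

\begin{lem}\label{lem:load}
There are arbitrarily large $m$ such that $U^*_{j_m}=0$ and $U^k_{j_m}\ge r_m^8$ for some $k\ge2$.
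\end{lem}
\begin{proof}
Suppose first that $\zeta^k\ne w$ for infinitely many $k$. For each large such $k$, choose an even $m$ with $r_{m-1}\le|\zeta^k-w|<r_{m-3}$. These $m$ tend to infinity by \eqref{eq:rate}. We have
$$r_m\le r_{m-1}-\sqrt d\,r_m\le\dist(\zeta^k,Q_m)\le r_{m-3},$$
so $\varphi_{Q_m}(\zeta^k)\ge r_m^8$. Since $\ell_m=1$ and $y^k_{j_m}\le\frac12$, we get $U^k_{j_m}\ge r_m^8$. Since $\varphi_{Q_m}(w)=0$, we get $U^*_{j_m}=0$.

Otherwise, there is $k\ge2$ with $\zeta^i=w$, that is $z^i=z^{i-1}$, for all $i\ge k$. Weak convergence then gives $z^k=z^*$. No iterate equals $x^*$: if $x^i=x^*$, then $\xi^i=v$ by Proposition \ref{prop:f}, so $x^{i-1}=x^*$, and eventually $x^0=x^*$. Therefore $y^k\ne y^*$, and some test $\ell$ satisfies $\ell(y^k)>0>\ell(y^*)$. There are infinitely many odd $m$ with $\ell_m=\ell$. For all large such $m$, we have $U^*_{j_m}=0$ and
$$U^k_{j_m}\ge2(4r_{m-3}^2)^3\big(\ell(y^k)-2m^{-2}\big)\ge r_m^8.\qedhere$$
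\end{proof}

The second lemma limits the effect of the barrier $\beta$.

\begin{lem}\label{lem:barrier}
If $m$ is large and $U^*_{j_m}=0$, then $\sum_k\lambda_k\mu_m^k\le m^4\|x^0-x^*\|^2$.
\end{lem}
\begin{proof}
We first show that $\|y^*_{[m]}\|\le\frac12m^{-2}$. If $U^*_{j_n}=0$, then \eqref{eq:U} and $|u_{j_n}|\le\eta_n$ force $y^*_{j_n}<\delta_{j_n}\le\theta_n$, and so $U^*_{j_{n+1}}=0$. By induction, $y^*_j<\delta_j$ on the whole branch. For $j=(m,Q)$ off the branch, \eqref{eq:U} and \eqref{eq:gap} give
$$y^*_j\le\delta_j+\frac{|u_j|}{2m^2\chi_Q(w)}+\frac{U^*_j}{r_{n(j)}^4}.$$
We estimate the $\ell_2$ norm of each term. The first contributes at most $\eta_m$, and the second contributes $o(m^{-2})$ by \eqref{eq:noise2}. In the third, the roots contribute at most $2r_m$ by \eqref{eq:phi}. If $j$ is a child of an index $i$ of level $n$, then $U^*_j\le n^2\kappa_ny^*_i$. So the other indices contribute at most
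$$\sup_{n\ge m}\big(\sqrt{M_n}\,n^2\kappa_nr_{n+1}^{-4}\big)\,\|y^*_{[m]}\|\le\tfrac12\|y^*_{[m]}\|.$$
It follows that $\|y^*_{[m]}\|=o(m^{-2})$, which is enough.

Let $B(z,y):=\beta(m^2\|y_{[m]}\|)$. The function $f_v-B$ is convex on $\dom f$ and agrees with $f_v$ near $x^*$, so $x^*$ minimizes it on $\dom f$. For $x(t):=x^k+t(x^*-x^k)$ and $0<t<1$, we obtain
$$B(x(t))-B(x^k)\ge f_v(x(t))-f_v(x^k)\ge t\langle\xi^k-v,x^*-x^k\rangle.$$
Dividing by $t$ and letting $t\to0$ gives
$$\mu^k_m\big\langle y^k_{[m]},y^k_{[m]}-y^*_{[m]}\big\rangle\le\langle\xi^k-v,x^k-x^*\rangle.$$
If $\mu_m^k>0$, then $\|y^k_{[m]}\|>m^{-2}$, and the inner product on the left is at least $\frac12m^{-4}$. Now apply Lemma \ref{lem:res}(a).
\end{proof}

For $m$ as in Lemma \ref{lem:barrier}, define
$$\gamma_k:=\lambda_k\big(2m^2|\zeta^k-w|^2+\mu_m^k\big),\qquad\Pi_k:=\prod_{i=1}^k(1+\gamma_i),\qquad h_k:=\frac{\lambda_k}{1+\gamma_k}.$$
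By that lemma and \eqref{eq:rate}, there is a constant $C$, independent of $m$, such that
\begin{equation}\label{eq:Pi}
\sum_k\gamma_k\le Cm^4,\qquad1\le\Pi_k\le e^{Cm^4}.
\end{equation}
Thus $\Pi_k=r_n^{o(1)}$, uniformly in $k$ and in $n\ge m$. Put $Y_n^k:=\Pi_ky^k_{j_n}$, which is positive for $k\ge1$. We have $\chi_{Q_n}(\zeta^k)\le|\zeta^k-w|^2$, so \eqref{eq:L} gives
$$y^{k-1}_{j_n}\le(1+\gamma_k)\,y^k_{j_n}+\lambda_k\big(A^k_{j_n}-U^k_{j_n}+6\eta_n\big).$$
Multiplying by $\Pi_{k-1}$, we find that for large $m$, all $n\ge m$ and all $k\ge2$,
\begin{equation}\label{eq:Y}
Y_n^{k-1}\le Y_n^k+h_k\Pi_k\big(A^k_{j_n}-U^k_{j_n}\big)+r_n^{29}.
\end{equation}
With $\sigma_n:=(n^2+2)\kappa_n\sup_k\lambda_k$, Lemma \ref{lem:psi} gives
\begin{equation}\label{eq:sigma}
h_k\Pi_kA^k_{j_n}\le\sigma_nY_n^k,\qquad h_k\Pi_kU^k_{j_{n+1}}\le\sigma_nY_n^k.
\end{equation}
Finally, define the integers $K_n:=2^{-n}/\kappa_n$ and $T_n:=2^{n^3}/\kappa_n$. The third lemma says that mass on the branch is passed on almost without loss.

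\begin{lem}\label{lem:transfer}
Let $m$ be large, with $U^*_{j_m}=0$. Suppose that $n\ge m$, $s\ge1$ and $\alpha:=Y_n^s\ge r_n^9$. Then
\begin{itemize}
\item[a)] $Y_n^k\ge(1-n^{-2})\alpha$ for $s\le k\le s+K_n$;
\item[b)] $Y_{n+1}^{s'}\ge(1-6n^{-2})\alpha$ for some $s'$ with $s\le s'\le s+2T_n$.
\end{itemize}
\end{lem}
\begin{proof}
Write $p:=n^2$, $r:=r_n$, $a_k:=Y_n^k$ and $b_k:=Y_{n+1}^k$. By \eqref{eq:Y} and \eqref{eq:sigma},
\begin{equation}\label{eq:onestep}
a_k\ge(1-\sigma_n)a_{k-1}-r^{29}.
\end{equation}
Since $K_n\sigma_n=O(n^22^{-n})$ and $K_nr^{29}\le r^4\alpha$, part (a) follows. We prove (b) in three steps.

\emph{Step 1: the other children carry little mass.} Let $k\ge K_n$, and let $j=(m,Q)$ be a child of $j_n$ other than $j_{n+1}$. By \eqref{eq:rate}, $\|\xi^k-v\|\le r^{16-o(1)}$. With \eqref{eq:gap}, this gives $\dist(\zeta^k,Q)\ge\frac12r_{n+1}^2$ and $\chi_Q(\zeta^k)\ge r^{4+o(1)}$. Also $|u_j|=O(r^{30})$ by \eqref{eq:noise}, and $U_j^k\le p\kappa_n$. Hence \eqref{eq:U} gives $y_j^k\le r^{12-o(1)}$. Define
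$$\bar a_k:=\Pi_k(y^k_{j_n}-\theta_n)_+,\qquad\bar b_k:=\Pi_kS_{j_n}(y^k).$$
As $M_n\Pi_k=r^{o(1)}$, we conclude that
\begin{equation}\label{eq:bars}
a_k-r^{11}\le\bar a_k\le a_k,\qquad b_k\le\bar b_k\le b_k+r^{11}\qquad(k\ge K_n).
\end{equation}

\emph{Step 2: an almost conserved quantity.} Put
$$F_k:=h_k\kappa_n\,\partial_1\psi_n(\bar a_k,\bar b_k),\qquad W_k:=-h_k\kappa_n\,\partial_2\psi_n(\bar a_k,\bar b_k).$$
The gradient of $\psi_n$ is positively homogeneous, so $F_k=h_k\Pi_kA^k_{j_n}$ and $W_k=h_k\Pi_kU^k_{j_{n+1}}$. By \eqref{eq:Y} and \eqref{eq:sigma}, we have $0\le F_k,W_k\le\sigma_na_k$ and
\begin{equation}\label{eq:system}
a_{k-1}\le a_k+F_k+r^{29},\qquad b_{k-1}\le b_k-W_k+\sigma_{n+1}b_k+r^{29}.
\end{equation}
The function
$$V(a,b):=\sqrt{a^2+b^2}+\frac3p\,b$$
is sublinear on $\R^2$, and is nondecreasing in each variable on the nonnegative quadrant. Put $V_k:=V(a_k,b_k)$ and $N_k:=\sqrt{a_k^2+b_k^2}$. Let $s_1:=s+K_n$, and let $s'$ be the first $k\ge s_1$ with $pa_k\le b_k$, or $\infty$ if there is none. We claim that
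\begin{equation}\label{eq:claim}
a_k\ge r^{10}\quad\text{and}\quad V_k\ge\Big(1-\frac1{pT_n}\Big)V_{k-1}\qquad\text{for }s_1<k\le\min\{s',s_1+T_n\}.
\end{equation}

Take such a $k$, and assume the claim for the smaller ones. By (a), $V_{k-1}\ge(1-1/p)^2\alpha\ge\alpha/2$. Since $k-1<s'$, we have $V_{k-1}\le(p+4)a_{k-1}$, so $a_{k-1}\ge\alpha/(4p)$. Now \eqref{eq:onestep} gives $a_k\ge r^{10}$, and \eqref{eq:bars} gives
\begin{equation}\label{eq:rel}
(1-r)a_k\le\bar a_k\le a_k,\qquad\bar b_k\le b_k+ra_k.
\end{equation}
Using \eqref{eq:euler}, the bound $a_k+b_k\le\sqrt2N_k$, and $2\sqrt2<3$, we get
$$a_kF_k\le\frac{W_k}{1-r}\Big(\bar b_k+\frac2p(\bar a_k+\bar b_k)\Big)\le W_k\Big(b_k+\frac3pN_k\Big).$$
Therefore
\begin{align*}
V(a_k+F_k,\,b_k-W_k)&\le N_k+\frac{a_kF_k-b_kW_k}{N_k}+\frac{F_k^2+W_k^2}{2N_k}+\frac3p(b_k-W_k)\\
&\le(1+\sigma_n^2)V_k.
\end{align*}
By \eqref{eq:system} and the two properties of $V$,
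$$V_{k-1}\le(1+\sigma_n^2+\sigma_{n+1})V_k+2r^{29}.$$
Since $2r^{29}\le4r^{20}V_{k-1}$, this gives $V_k\ge(1-\sigma_n^2-\sigma_{n+1}-4r^{20})V_{k-1}$. Finally, $\kappa_{n+1}/\kappa_n\le2^{-80n^4}$, so
$$T_n\big(\sigma_n^2+\sigma_{n+1}+4r^{20}\big)\le1/p$$
for large $n$. This proves \eqref{eq:claim}.

\emph{Step 3: the transfer ends in time.} Suppose that $s'>s_1+T_n$. For $s_1<k\le s_1+T_n$ we then have $pa_k\ge\max\{b_k,r^{10}\}$, and \eqref{eq:rel} gives $\bar a_k/(\bar a_k+\bar b_k)\ge1/(2p)$. Put $\nu:=2^{-n^3/2}\kappa_n$. We have $(2p)^{p+1}=2^{O(n^2\log n)}$, and $1/h_k=O(n^4)$ by \eqref{eq:Pi}. Lemma \ref{lem:psi} thus yields
$$W_k\ge\tfrac12h_k\kappa_n(2p)^{-p-1}\,pa_k\ge2\nu\,(b_k+r^{10}).$$
As $\sigma_{n+1}\le\nu$ and $r^{29}\le\nu r^{10}$, the second inequality in \eqref{eq:system} gives
$$b_{k-1}+r^{10}\le(1-\nu)(b_k+r^{10}).$$
It follows that $b_{s_1+T_n}+r^{10}\ge r^{10}\exp(2^{n^3/2})$. This contradicts $b_k\le\Pi_k\le e^{Cn^4}$.

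Hence $s'\le s_1+T_n\le s+2T_n$. By (a), \eqref{eq:claim} and $pa_{s'}\le b_{s'}$,
$$(1-1/p)^2\alpha\le V_{s'}\le(1+4/p)\,b_{s'},$$
which proves (b).
\end{proof}

\begin{thm}\label{thm:main}
Let $H$ be a separable, infinite-dimensional, real Hilbert space. There are $f\in\Gamma_0(H)$ and a Gauss null set $\mathcal N\subset H$ with the following properties.
\begin{itemize}
\item[i)] For every $v\in H$, the function $f_v$ has a unique minimizer $x_v$.
\item[ii)] For a generic set of $v$, the mapping $P_1f_v$ is super-regular.
\item[iii)] Let $v\notin\mathcal N$, $x^0\ne x_v$ and $0<\inf_k\lambda_k\le\sup_k\lambda_k<\infty$. Then the sequence $x^k=P_{\lambda_k}f_v(x^{k-1})$ converges weakly to $x_v$, but $\inf_k\|x^k-x_v\|>0$. Its Ces\`aro means do not converge in norm either.
\end{itemize}
\end{thm}
\begin{proof}
Take $f$ from \eqref{eq:f} and $\mathcal N$ from Definition \ref{df:good}. The set $\mathcal N$ is Gauss null by Proposition \ref{prop:null}, and (i) is in Proposition \ref{prop:f}.

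By Fact \ref{fact:asplund}, $x_v$ is a strong minimizer for generic $v$. By Fact \ref{fact:ppa}, the values of $f_v$ at the iterates of $P_1f_v$ tend to the minimum uniformly on bounded sets of starting points. This gives (ii).

For (iii), weak convergence is Fact \ref{fact:ppa}. Choose $m$ and a time $k_m\ge2$ by Lemma \ref{lem:load}, with $m$ large enough for all the estimates above. By \eqref{eq:Y} and \eqref{eq:sigma},
$$0\le(1+\sigma_m)Y_m^{k_m}-\lambda_{k_m}r_m^8+r_m^{29},$$
so $Y_m^{k_m}\ge4r_m^9$ when $m$ is large. Since $\prod_{n\ge m}(1-6n^{-2})\ge\frac12$, repeated use of Lemma \ref{lem:transfer}(b) gives times $k_n$, $n\ge m$, with
$$Y_n^{k_n}\ge2r_m^9,\qquad k_n\le k_{n+1}\le k_n+2T_n.$$
By Lemma \ref{lem:transfer}(a) and \eqref{eq:Pi},
$$y^k_{j_n}\ge c:=r_m^9e^{-Cm^4}\qquad\text{for }k_n\le k\le k_n+K_n,$$
and $c>0$ does not depend on $n$.

Now $k_n\le k_m+4T_{n-1}=o(K_n)$, and $y^k_{j_n}>0$ for all $k\ge1$. So, for large $n$, the mean of $x^1,\dots,x^{k_n+K_n}$ has $j_n$-th coordinate at least $c/2$. The $j_n$-th coordinate of $x_v$ tends to zero. The means therefore do not converge in norm to their weak limit $x_v$, and neither does $(x^k)$. As $\|x^k-x_v\|$ is nonincreasing, its infimum is positive.
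\end{proof}

The function $f$ takes the value $\infty$, but the same behaviour occurs for real-valued functions.

\begin{cor}\label{cor:smooth}
Let $\mathcal N$ be the Gauss null set above.
\begin{itemize}
\item[a)] There is a convex $F:H\to\R$ with $1$-Lipschitz gradient, all of whose tilts have unique minimizers, with the following property. For $v\notin\mathcal N$, gradient descent $p^k=p^{k-1}-\nabla F_v(p^{k-1})$ converges in norm only if $p^0$ is the minimizer of $F_v$.
\item[b)] There is a $1$-Lipschitz convex $F:H\to\R$ such that, for $v\notin\mathcal N$ with $\|v\|<1$, the function $F_v$ has a unique minimizer and satisfies Theorem \ref{thm:main}(iii).
\end{itemize}
\end{cor}
\begin{proof}
a) Take $F:=e_1f$, so that $\nabla F=\Id-P_1f$. The unique minimizer of $F_v$ is $x_v+v$. The points $x^k:=p^k-v$ satisfy $x^k=P_1f(x^{k-1}+v)=P_1f_v(x^{k-1})$, and Theorem \ref{thm:main} applies.

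b) Take $F(x):=\inf_{x'}\{f(x')+\|x-x'\|\}$. Then $F^*=f^*$ on the unit ball. So, for $\|\xi\|<1$, we have $\xi\in\partial F(x)$ if and only if $\xi\in\partial f(x)$. It follows that $x_v$ is the unique minimizer of $F_v$ and that the convex set $\partial F(x_v)$ equals $\{v\}$. A proximal sequence of $F_v$ with $x^0\ne x_v$ therefore never reaches $x_v$. Its subgradients $\xi^k\in\partial F(x^k)$ tend to $v$ by Lemma \ref{lem:res}, so they eventually lie in the open unit ball. From then on it is a proximal sequence of $f_v$, and Theorem \ref{thm:main} applies.
\end{proof}

Our last result shows that no nonempty open subset of $(\mathcal P,\rho)$ is free of such examples, if we ask only for an open set of failing starting points.

\begin{thm}\label{thm:dense}
Let $\mathcal S$ be the set of mappings $P_1g\in\mathcal P$ such that
\begin{itemize}
\item[i)] every $g_v$ has a unique minimizer, and
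\item[ii)] for every $v\notin\mathcal N$, the iterates of $P_1g_v$ fail to converge in norm on a nonempty open set of starting points.
\end{itemize}
Then $\mathcal S$ is dense in $(\mathcal P,\rho)$.
\end{thm}
\begin{proof}
Let $g\in\Gamma_0(H)$ and $0<t<1$. As in \cite[Lemma 4.3]{pw}, $tP_1g$ is the proximal mapping of the strongly convex function $\frac{1-t}{2t}\|\cdot\|^2+t\,g(\cdot/t)$, and $tP_1g\to P_1g$ as $t\to1$. It is thus enough to approximate $P_1g$ when $g$ is strongly convex. In that case $g^*$ is finite and $\nabla g^*$ is Lipschitz.

For $0<\epsilon<1$, define $\tilde g\in\Gamma_0(H)$ by $\tilde g^*:=g^*+\epsilon f^*$. Then
$$\partial\tilde g^*(v)=\{\tilde x_v\},\qquad\text{where }\tilde x_v:=\nabla g^*(v)+\epsilon x_v,$$
so $\tilde g$ satisfies (i). Let $\xi:=P_1\tilde g^*(x)$ and $\xi':=P_1g^*(x)$. Then $\xi=P_1g^*(x-\epsilon x_\xi)$. By nonexpansiveness and Proposition \ref{prop:f}, $\|\xi-\xi'\|\le\epsilon(\|\xi\|+1)$. Moreau's identity now gives
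$$\|P_1\tilde g(x)-P_1g(x)\|=\|\xi-\xi'\|\le\frac{\epsilon}{1-\epsilon}\big(\|P_1g^*(x)\|+1\big).$$
Hence $\rho(P_1\tilde g,P_1g)\to0$ as $\epsilon\to0$.

It remains to check (ii) for $\tilde g$. Let $v\notin\mathcal N$ and $T:=P_1\tilde g_v$. Take a proximal sequence $(x^k)$ of $f_v$ with $x^0\ne x_v$ and all $\lambda_k=1/\epsilon$. Put
$$\xi^k:=v+\epsilon(x^{k-1}-x^k),\qquad b^k:=\nabla g^*(\xi^k),\qquad\tilde x^k:=b^k+\epsilon x^k.$$
Since $\xi^k\in\partial f(x^k)$, we have $\xi^k\in\partial\tilde g(\tilde x^k)$. Thus, for $k\ge2$,
$$\tilde x^k=T(\tilde x^k+\xi^k-v)=T(\tilde x^{k-1}+b^k-b^{k-1}).$$
By Lemma \ref{lem:res}, $b^k\to\nabla g^*(v)$ and $\sum_k\|b^k-b^{k-1}\|<\infty$. By Theorem \ref{thm:main}, $\|\tilde x^k-\tilde x_v\|$ then tends to a positive limit, say $3c$. Choose $K$ with $\sum_{k>K}\|b^k-b^{k-1}\|<c$. If $\|x-\tilde x^K\|<c$, nonexpansiveness gives $\|T^ix-\tilde x^{K+i}\|<2c$ for all $i$. So $\liminf_i\|T^ix-\tilde x_v\|\ge c$, while $T^ix$ converges weakly to $\tilde x_v$.
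\end{proof}

\section{Conclusion}\label{sec:conc}

For a convex function with finite conjugate on separable Hilbert space, category and Gaussian measure agree that most tilts have unique minimizers. They can disagree completely about whether the proximal point algorithm approaches that minimizer in norm. For our function, a generic tilt gives uniform convergence on bounded sets, while almost every tilt gives norm convergence only from the minimizer itself. We leave two questions open.
\begin{itemize}
\item[1)] Can the function in Theorem \ref{thm:main} itself have a Lipschitz gradient? Corollary \ref{cor:smooth}(a) concerns gradient descent with unit step, not the proximal point algorithm.
\item[2)] Does Theorem \ref{thm:dense} remain true if failure is required from every starting point other than the minimizer?
\end{itemize}

\end{document}
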